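# The solution maps of strongly regular second-order cone programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strongly regular solution of a second-order cone program is a Lipschitz function of the parameters. We determine which Lipschitz maps occur in this way, locally and up to a linear map applied to the solution, when the data are polynomial or, more generally, Nash. They are exactly the continuous semialgebraic maps that have, piecewise, a divided difference depending smoothly on bounded semialgebraic quantities attached separately to its two endpoints. The number of parameters is arbitrary. Every such map is already produced by a strongly convex quadratic program over three-dimensional cones, although we give no bound on their number. The class contains the continuous piecewise polynomials, the value of a matrix game, and the eigenvalues of every hyperbolic polynomial. It omits some Lipschitz, strongly semismooth rational functions.

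**Key words:** Second-order cone programming, strong regularity, inverse parametric optimization, divided differences, hyperbolic polynomials.

## 1 Introduction

Consider the problem, depending on a parameter $u\in\mathbb R^p$,

$$\operatorname*{Min}_{x\in\mathbb R^n} f(x,u);\qquad g^j(x,u)\in Q_{m_j+1},\quad j=1,\dots,J, \tag{SOCP$_u$}$$

where $Q_{m+1}:=\{s=(s_0,\bar s)\in\mathbb R\times\mathbb R^m;\ s_0\ge\|\bar s\|\}$. We assume that $f$ and $g=(g^1,\dots,g^J)$ are *Nash*, that is, analytic and semialgebraic, near the point of interest. Polynomials are the main example. We write $\Pi_K$ and $N_K$ for the projection onto a closed convex set $K$ and its normal cone, and refer to [3] for the standard facts of semialgebraic geometry.

Set $z:=(x,y)$, $C:=\mathbb R^n\times\prod_jQ_{m_j+1}$ and $\psi:=(\nabla_x(f-y\cdot g),\,g)$. The optimality system is the case $\delta=0$ of

$$\delta\in\psi(z,u)+N_C(z). \tag{1}$$

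A solution $z^*$ for $u=u^*$, $\delta=0$ is *strongly regular* if, once $\psi(\cdot,u^*)$ is replaced by its linearization at $z^*$, the inclusion has for small $\delta$ a unique solution near $z^*$, and this solution is Lipschitz in $\delta$. By Robinson's theorem [19], (1) then has a unique solution $z(u,\delta)$ near $z^*$, Lipschitz near $(u^*,0)$. We call *solution map* any germ

$$u\mapsto Lz(u,0),\qquad L\text{ linear},$$

obtained in this way from some problem with Nash data.

Bonnans and Ramírez [4] characterized the strongly regular local minimizers by nondegeneracy and a second-order condition. Sun [20] did the same for semidefinite programs, and Chen, Chen, Sun and Zhu [6] proved the equivalence with the Aubin property for second-order cone programs. These results say when Robinson's theorem applies. Our question is what it can produce: *which Lipschitz maps are solution maps?*

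Necessary conditions are known, notably semismoothness [14, 16]. In the converse direction, continuous maps can be realized by convex programs with unrestricted data [2], and continuous piecewise affine maps by linear programs [9]. Neither construction requires strong regularity. We know of no earlier necessary and sufficient condition for the question above.

Our answer is stated in terms of divided differences. A map $\varphi$ is Lipschitz iff $\varphi(u)-\varphi(v)=S\,(u-v)$ with a bounded matrix $S$ depending on the pair $(u,v)$. We prove that a continuous semialgebraic germ is a solution map iff, on each of finitely many semialgebraic pieces, one can take

$$S=S(\theta(u),\theta(v)),$$

with $\theta$ bounded and semialgebraic, possibly discontinuous, and $S$ of class $C^\infty$. The criterion mentions no cone and no optimization problem. Its sufficiency is the main difficulty.

Section 2 introduces the criterion, proves its necessity, and gives maps that fail it. Section 3 develops a calculus for quadratic programs over products of $Q_3$. Section 4 contains two reduction arguments based on blowing up. The main theorem and its applications are in Section 5.

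## 2 Maps with smooth slopes

**Definition 1.** A continuous semialgebraic map $\varphi$, defined near $u^*\in\mathbb R^p$, has *smooth slopes* at $u^*$ if some neighborhood of $u^*$ is a finite union of semialgebraic sets $D$, called pieces, with the following property. For each piece there are a bounded semialgebraic map $\theta:D\to\mathbb R^k$ and a $C^\infty$ matrix function $S$ on $\mathbb R^k\times\mathbb R^k$ such that

$$\varphi(u)-\varphi(v)=S(\theta(u),\theta(v))\,(u-v)\qquad\text{for all }u,v\in D. \tag{2}$$

Using a cut-off function, it is enough to define $S$ near the closure of $\theta(D)\times\theta(D)$.

**Lemma 2.** *(i) Nash germs have smooth slopes. (ii) Pairs and compositions of germs with smooth slopes have smooth slopes. (iii) If a germ of homeomorphism of $\mathbb R^p$ has smooth slopes and a Lipschitz inverse, then the inverse has smooth slopes.*

*Proof.* For (i), take $\theta(u)=u$ and $S(u,v)=\int_0^1D\varphi(v+t(u-v))\,dt$. For (ii), intersect the pieces (after pulling them back, in the case of a composition), concatenate the maps $\theta$, and stack or multiply the matrices $S$.

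(iii) Restrict to a compact neighborhood on which $\|\varphi(u)-\varphi(v)\|\ge c\|u-v\|$, with $c>0$. Let $D^\circ$ be the set of interior points of a piece $D$ near which $\theta$ is continuous. Since $\dim(D\setminus D^\circ)<p$, the closures of the sets $D^\circ$ cover a neighborhood of $u^*$. Replace $D$ by the closure of $D^\circ$, and $\theta$ by a semialgebraic selection from the closure of the graph of $\theta|_{D^\circ}$. Identity (2) persists by continuity.

For $u\in D^\circ$, letting $v\to u$ along a line gives $\|S(\theta(u),\theta(u))d\|\ge c\|d\|$ for every $d$. The same then holds for all $u\in D$. By uniform continuity of $S$ on bounded sets, we can cut $D$ into finitely many pieces on each of which $\|S(\theta(u),\theta(v))d\|\ge\frac c2\|d\|$. On their images, $\varphi^{-1}$ satisfies (2) with $\theta\circ\varphi^{-1}$ and $S^{-1}$. ∎

**Lemma 3.** *The projection $\Pi$ onto $Q=Q_{m+1}$ has smooth slopes at every point.*

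*Proof.* It is linear on $Q$ and on $-Q$. On the remaining set write $s=e\theta$, where $e=\|\bar s\|$ and $\theta=(\tau,\omega)$, so that $|\tau|<1$ and $\|\omega\|=1$. Then $\Pi(s)=eP(\theta)$, with the quadratic map $P(\theta)=\frac12(1+\tau)(1,\omega)$. Cut this set into finitely many pieces on which $\omega\cdot\omega'\ge0$ for any two points $s,s'$. We have

$$e-e'=\frac{(\omega+\omega')\cdot(\bar s-\bar s')}{1+\omega\cdot\omega'},\qquad e'(\theta-\theta')=s-s'-(e-e')\theta .$$

Substituting these expressions in

$$\Pi(s)-\Pi(s')=(e-e')P(\theta)+DP\Big(\frac{\theta+\theta'}2\Big)\,e'(\theta-\theta')$$

gives (2). ∎

**Proposition 4.** *Every solution map has smooth slopes.*

*Proof.* Consider the normal map

$$\Psi(w,u):=\big(\psi(\Pi_Cw,u)+w-\Pi_Cw,\ u\big)$$

near the point $(z^*-\psi(z^*,u^*),u^*)$. It has smooth slopes by Lemmas 2 and 3. By Robinson's theorem it has a Lipschitz local inverse, given by $w(u,\delta)=z(u,\delta)+\delta-\psi(z(u,\delta),u)$. Hence $w$ has smooth slopes, and so does $Lz(u,0)=L\Pi_Cw(u,0)$. ∎

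**Example 5.** Let $\varphi$ have smooth slopes at $0$, and let $u(t)$ be a polynomial arc through $u(0)=0$ such that $\varphi(u(t))$ is given by a convergent power series for small $t\ge0$. For small $t>0$ the arc stays in one piece. By Puiseux's theorem, $\theta(u(s^N))$ is analytic in $s$ for some $N$. Thus (2) yields an identity of formal series

$$\varphi(u(t))-\varphi(u(t'))=\hat S(s,s')\,(u(t)-u(t')),\qquad t=s^N,\ t'=s'^N,$$

in which we may substitute $t'=\zeta t$ for any complex root of unity $\zeta$.

a) The function $|u|^{3/2}$ is not a solution map: taking $u=t^2$ and $t'=-t$ would give $2t^3=0$. Yet on $u\ge0$ it satisfies (2), for every even $N$, with

$$\theta=u^{1/(2N)},\qquad S=\frac{\theta^{2N}+\theta^N\theta'^N+\theta'^{2N}}{\theta^N+\theta'^N}\in C^{N-1},$$

and similarly on $u\le0$. So no finite order of smoothness can replace $C^\infty$ in the criterion.

b) Let $\varphi(u)=u_2^5/(u_2^4+u_1^{10})$, with $\varphi(0)=0$. Direct computation shows that $\nabla\varphi$ is bounded near $0$ and that $|\varphi(u)-\nabla\varphi(u)\cdot u|\le6|u_1|^{5/2}$. Hence $\varphi$ is Lipschitz and strongly semismooth near $0$. It is also analytic along every analytic arc, being a bounded quotient of analytic functions there.

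On the arc $u(t)=(t^4,\,t^{10}+t^{11})$ we have $\varphi-\frac12u_2=t^{11}+O(t^{12})$. If this function had smooth slopes, $t'=it$ would give $\hat S_2(0,0)=0$, whereas $t'=-t$ would give $\hat S_2(0,0)=1$. So $\varphi$ is not a solution map.

## 3 Maps represented by quadratic programs

**Definition 6.** A map $F$ on $\mathbb R^p$ is *representable* if there are a quadratic form $q$ on $\mathbb R^p\times\mathbb R^{3J}$ and a linear map $L$ such that $q(0,\cdot)$ is positive definite and, for all $u$,

$$\min_{\xi\in Q_3^J}q(u,\xi)=0,\qquad F(u)=L\xi(u),$$

where $\xi(u)$ is the minimizer. A map $\varphi$, defined on an arbitrary set $A$, is *locally representable* at a point if there is a representable $F$ with $\varphi(u)=F(u,1)$ for all $u\in A$ near that point.

Representable maps are Lipschitz and positively homogeneous. Parts (i) and (ii) of the next lemma adapt to $Q_3$ the simulation of circuits by quadratic penalties with decreasing weights; see Fearnley, Goldberg, Hollender and Savani [8].

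**Lemma 7.** *(i) Linear maps and $\Pi:=\Pi_{Q_3}$ are representable. (ii) Pairs and compositions of representable maps are representable. (iii) Let $F:\mathbb R^p\times\mathbb R^k\to\mathbb R^k$ be representable. For small $\varepsilon>0$, the equation $z=F(u,\varepsilon z)$ has a unique solution, and it is a representable function of $u$.*

*Proof.* Composition with a linear map, on either side, clearly preserves representability. Pairs are obtained by adding the forms.

For $u\in\mathbb R^3$ and $\xi,\eta\in Q_3$, the form $\|\xi-\eta-u\|^2+2\xi\cdot\eta$ is nonnegative, and equals $\|\xi\|^2+\|\eta\|^2$ when $u=0$. By Moreau's decomposition it vanishes at $\xi=\Pi(u)$, $\eta=\Pi(-u)$. The outputs $\xi$ and $\xi-\eta=u$ give (i).

The composition $G\circ F$ is represented by $q_F(u,\xi)+\varepsilon q_G(L_F\xi,\xi')$. At $u=0$ this form is positive definite for small $\varepsilon>0$, as a Schur complement shows.

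In (iii), take $\varepsilon$ so small that $z\mapsto F(u,\varepsilon z)$ is a contraction and $\xi\mapsto q(0,\varepsilon L\xi,\xi)$ is positive definite. The form $q(u,\varepsilon L\xi,\xi)$ is nonnegative for $\xi\in Q_3^J$. It vanishes at $\xi=\xi(u,\varepsilon z)$, where $z=L\xi$ is the fixed point. ∎

For $w\in\mathbb R^2$, the first component of $2\Pi(0,w)$ is $\|w\|$. Therefore Euclidean norms in all dimensions, and $t\mapsto t_+$, are representable.

**Lemma 8.** *For every $R>0$, some representable function equals $ab/c$ whenever $c>0$ and $|a|,|b|\le Rc$.*

*Proof.* Subtracting $w$ from the last two components of $2\Pi(a,w)$ defines a representable map $\nu$ such that

$$\nu(a,w)=a\,w/\|w\|\qquad\text{if }w\ne0,\ |a|\le\|w\|.$$

Let $\Omega$ be the rotation of the plane by $\pi/2$. Fix $\varepsilon\in(0,1)$ for which Lemma 7(iii) applies to the equation

$$z=\Omega\,\nu\big(b,\ (c,0)+\varepsilon z\big).$$

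Suppose that $c>0$ and $|b|\le c/2$, and set $\kappa:=\sqrt{c^2-\varepsilon^2b^2}\ge|b|$. Since $(\kappa I-\varepsilon b\Omega)/c$ is a rotation, there is a unit vector $\omega$ with $\kappa\omega-\varepsilon b\Omega\omega=(c,0)$. Then $z=b\Omega\omega$ solves the equation. Thus $\kappa=\|(c,0)+\varepsilon z\|$ is given by a representable function of $(b,c)$.

The vector $(\kappa,\varepsilon b)$ has norm $c$. If $|a|\le c$, the second component of $\nu(a,(\kappa,\varepsilon b))$ is therefore $\varepsilon ab/c$. Rescaling $c$ gives any $R$. ∎

**Lemma 9.** *(i) If $\varphi$ is locally representable at each point of a compact set $\Sigma$, then a single representation $\varphi(u)=F(u,1)$ holds for all $u$ in its domain near $\Sigma$. (ii) Nash germs are locally representable.*

*Proof.* (i) Cover $\Sigma$ by finitely many open balls $B(u_i,\rho_i)$ on which $\varphi=F_i(\cdot,1)$. Set $\chi_i(u):=(\rho_i-\|u-u_i\|)_+$ and $\chi:=\sum_i\chi_i$. Near $\Sigma$, the function $\chi$ is bounded away from $0$ and $\varphi=\sum_i\chi_iF_i(\cdot,1)/\chi$. Apply Lemma 8.

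(ii) By Lemma 8, polynomials can be represented on any bounded set. By the Artin–Mazur theorem [3, Thm 8.4.4], a Nash germ consists of components of the solution of a polynomial system with invertible Jacobian. After translations, it suffices to treat the solution $z(u)$, $z(0)=0$, of

$$z=Au+P(z,u),$$

where $P$ is a polynomial without constant or linear terms. Choose a representable $F$ such that $F(z',u',e,1)$ equals the polynomial $e^{-2}P(ez',eu')$ on the unit box. Fix $\varepsilon\in(0,1)$ so small that the solution of

$$w=F(Au'+\varepsilon w,\,u',\,e,\,\tau)$$

is unique and representable in $(u',e,\tau)$. For $u$ near $0$, the vector $w=\varepsilon^{-2}(z(u)-Au)$ solves this equation with $(u',e,\tau)=(u/\varepsilon,\varepsilon,1)$. ∎

## 4 Reduction by blowing up

All statements in this section concern germs at the origin.

### 4.1 Descent and continuous selections

We use Hironaka's theorem in the form of order reduction for marked ideals [11, Thm 3.69]. It starts from a nonzero ideal, an integer $\mu\ge1$, and a divisor made of coordinate hyperplanes. It provides a finite sequence of blow-ups with smooth centers such that:

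- each center has normal crossings with the current divisor, which consists of the preimage of the initial one and of the exceptional divisors;
- the current ideal has order at least $\mu$ along the center, and the next ideal is its pull-back divided by the $\mu$-th power of an equation of the new exceptional divisor;
- the last ideal has order less than $\mu$ everywhere.

This applies to Nash germs, since finitely many of them are regular functions on a smooth variety étale over $\mathbb R^p$.

An *orthant* is a set $\{u;\ u_i\ge0,\ i\in I\}$, where $I$ may be empty.

**Lemma 10.** *Let $O$ be an orthant, $r$ a vector of Nash germs that is not identically zero, and $\mu\ge1$. There is a family of triples $(O',\pi,E)$ with the following properties.*

*(i) $O'$ is an orthant, $\pi$ is a Nash germ fixing $0$ and mapping $\operatorname{int}O'$ into $\operatorname{int}O$, and $E$ is a monomial times a Nash unit, positive on $\operatorname{int}O'$.*

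*(ii) $r\circ\pi=E^\mu r'$, where $r'$ is Nash and has order less than $\mu$ at $0$.*

*(iii) A continuous function $\varphi$ on $\operatorname{int}O$ is locally representable at $0$ as soon as, for every triple, the function $(\varphi\circ\pi)/E$ on $\operatorname{int}O'$ is.*

*Proof.* Apply order reduction to the ideal generated by $r$ and the facets of $O$. We argue by induction on the number of blow-ups. If there is none, take $(O,\mathrm{id},1)$. A center not containing the origin can be ignored. Otherwise, choose Nash coordinates $u=(w,v)$ in which the first center is $\{v=0\}$ and $O$ is still an orthant.

Let $\Sigma$ be the compact set of unit vectors $\omega^0$ with $(0,\omega^0)\in O$. For each of them, choose $i$ with $\omega^0_i\ne0$ and use the chart $(w,e,t)$ of the blow-up given by

$$v=e(\omega^0+t),\qquad t_i=0.$$

Near the origin, the conditions $e\ge0$ and $(w,\omega^0+t)\in O$ define an orthant, whose facets are the components of the new divisor. The induction hypothesis applies in this chart to $r/e^\mu$. Compose the resulting maps with the chart, and multiply the resulting functions $E$ by the pull-back of $e$. Equations of facets pull back to units times products of equations of facets, so (i) and (ii) hold.

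For (iii), we know by induction that $\varphi/e$ is locally representable in each of the charts above. For $v\ne0$, regard $\varphi/\|v\|$ as a function of $(w,\|v\|,\omega)$, where $\omega=v/\|v\|$. Near $(0,0,\omega^0)$, the quantities $e$, $t$ and $e/\|v\|=\omega_i/\omega_i^0$ are Nash functions of these variables. So $\varphi/\|v\|$ is locally representable at each point of $\{0\}\times\{0\}\times\Sigma$.

By Lemma 9(i), $\varphi/\|v\|=F(w,\|v\|,\omega,1)$ for a single representable $F$. Homogeneity gives

$$\varphi(w,v)=F\big(\|v\|w,\ \|v\|^2,\ v,\ \|v\|\big).$$

By continuity this also holds at points of $\operatorname{int}O$ with $v=0$. The right-hand side is locally representable. ∎

**Definition 11.** Let $U$ be an open semialgebraic set. A *term of depth $0$* on $U$ is the restriction, to some subset, of a Nash function $a$ on $U$. A *term of depth $d+1$* on $U$ is a function, defined on a subset $D$ of $U$, of the form

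$$\gamma=a+e\cdot\eta(r/e). \tag{3}$$

Here $a$, $e$ and the vector $r$ are Nash on $U$, and $e\ne0$ on $D$. The function $\eta$ is a term of depth $d$ on an open set $V$, and $r/e$ maps $D$ into the domain of $\eta$ and into a compact subset of $V$.

By induction, a term on $U$ is bounded on compact subsets of $U$. Its depth is preserved by composition with a Nash map, addition of a Nash function, and multiplication by a nowhere vanishing Nash function.

**Proposition 12.** *Let $O$ be an orthant and $\gamma_1,\dots,\gamma_k$ terms on a neighborhood of $0$. Let $\varphi$ be continuous on $\operatorname{int}O$ near $0$, and equal at each such point to one of the $\gamma_j$. Then $\varphi$ is locally representable at $0$.*

*Proof.* We use induction on $\sum_j(1+\operatorname{depth}\gamma_j)$. Let $r$ collect all differences $a_j-a_1$ and, for the terms of positive depth, all $e_j$ and $r_j$ in (3). If $r\equiv0$, then $\varphi=a_1$ and Lemma 9(ii) applies.

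Otherwise apply Lemma 10 with $\mu=1$. It suffices to treat, for each triple, the continuous function $\varphi':=((\varphi-a_1)\circ\pi)/E$. At each point it equals one of the terms

$$\gamma_j'=a_j'+e_j'\,\eta_j(r_j'/e_j'),\qquad (a_j',e_j',r_j'):=\frac{(a_j-a_1,\ e_j,\ r_j)\circ\pi}{E},$$

where $\gamma'_j=a'_j$ in depth $0$. The germs $a_j',e_j',r_j'$ are Nash and do not all vanish at $0$. There are three cases.

a) Some $e_j'(0)\ne0$. Then $r_j'/e_j'$ is Nash near $0$. If its value at $0$ is outside the compact set of Definition 11, the domain of $\gamma_j'$ avoids a neighborhood of $0$, and we discard this term. Otherwise $\gamma_j'$ can be written, near $0$, as a term of smaller depth.

b) For some $j$, $e_j'(0)=0$ and $r_j'(0)\ne0$. As $r_j'/e_j'$ is bounded on the domain of $\gamma_j'$, this term can again be discarded.

c) All $e_j'$ and $r_j'$ vanish at $0$. Then $\gamma_j'(u)\to a_j'(0)$ as $u\to0$. These limits are not all equal, because $a_1'=0$ and some $a_j'(0)\ne0$. The intersection of $\operatorname{int}O'$ with a small ball is connected, so on it $\varphi'$ stays close to just one of the limits. The terms with another limit can be discarded.

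In each case the induction hypothesis applies. ∎

### 4.2 Elimination of the auxiliary variables

Let $\mathcal N\{u,t\}$ be the ring of Nash germs in the variables $u$ and $t$. It is Noetherian and local, with completion $\mathbb R[[u,t]]$. For an ideal $\mathfrak a=(h_1,\dots,h_s)$ of this ring, let $\mathfrak a_0\subset\mathcal N\{t\}$ be generated by the $h_i(0,t)$. In rings of formal series involving $t$ and a second copy $t'$, we write $\mathfrak a(t)$ and $\mathfrak a(t')$ for the ideals generated by the $h_i(u,t)$ and the $h_i(u,t')$, respectively.

We need the *nested approximation theorem* [17]. Suppose that a polynomial system with coefficients in $\mathcal N\{u,t\}$ has a formal solution in which certain unknowns depend only on $u$. Then it has a Nash solution with the same property, agreeing with the formal one up to any prescribed order.

The next lemma is a version of the local flattener of [10, 18], in the form that we need.

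**Lemma 13.** *Let $\mathfrak a$ be a proper ideal. There exist $r_1,\dots,r_l\in\mathcal N\{u\}$ (possibly $l=0$), vectors $K_1,\dots,K_l\in\mathcal N\{u,t\}^l$, and an $\mathbb R[[u,t']]$-linear operator $\rho$ on $\mathbb R[[u,t,t']]$ preserving $\mathbb R[[u,t]]$, such that:*

*(i) $\rho1=1$, and $B-\rho B\in\mathfrak a(t)$ for every $B$;*

*(ii) $\rho$ maps $\mathfrak a(t)$ into the ideal $(r_1,\dots,r_l)$;*

*(iii) the components of $\sum_jr_jK_j$ belong to $\mathfrak a$, and the vectors $K_j(0,\cdot)$ are $\mathbb R$-linearly independent modulo $\mathfrak a_0$.*

*Proof.* a) Let $W$ be a linear complement of $\hat{\mathfrak a}_0:=\mathfrak a_0\mathbb R[[t]]$ in $\mathbb R[[t]]$, with $1\in W$, and let $P$ be the corresponding projection onto $W$. Choose a linear map $\sigma:\mathbb R[[t]]\to\mathbb R[[t]]^s$, vanishing on $W$, such that $B=\sigma B\cdot h(0,t)+PB$. Extend $P$ and $\sigma$ coefficientwise to series in $(u,t')$.

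The operator $TB:=\sigma B\cdot(h(0,t)-h(u,t))$ raises the order in $u$, so we may set $\rho:=P(1-T)^{-1}$. Then

$$B-\rho B=\big(\sigma(1-T)^{-1}B\big)\cdot h(u,t).$$

Since $T$ vanishes on series with coefficients in $W$, we have $\rho1=1$ and $\rho^2=\rho$. This proves (i). Note also that $\rho$ reduces to $P$ at $u=0$.

b) Let $\mathfrak c\subset\mathbb R[[u]]$ be generated by the coefficients, with respect to $t$, of all $\rho B$ with $B\in\mathfrak a\,\mathbb R[[u,t]]$. Choose among these coefficients a minimal system of generators $\hat r_1,\dots,\hat r_l$. Say that $\hat r_m$ is the coefficient of $t^{\alpha_m}$ in $\rho B^m$, and write

$$\rho B^m=\sum_j\hat r_j\hat K_j^m\ \in\ \mathfrak a\,\mathbb R[[u,t]]. \tag{4}$$

Applying $\rho$ once more, we may assume that $\hat K_j^m(0,\cdot)\in W$. By minimality, the coefficient of $t^{\alpha_m}$ in $\hat K_j^m(0,\cdot)$ is $\delta_{jm}$. Hence the vectors $\hat K_j(0,\cdot)=(\hat K_j^m(0,\cdot))_m$ are independent in $W^l$, and so modulo $\hat{\mathfrak a}_0$. By Krull's intersection theorem, they are independent modulo $\hat{\mathfrak a}_0+(t)^N$ for large $N$.

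c) Apply nested approximation to the equations expressing that the sums in (4) belong to the ideal. We obtain Nash germs $r_j(u)$ and $K_j(u,t)$, close to $\hat r_j$ and $\hat K_j$ to high order. They satisfy (iii), with independence holding even modulo $\hat{\mathfrak a}_0$.

The coefficients of $\sum_jr_j\,\rho K_j=\rho(\sum_jr_jK_j)$ belong to $\mathfrak c$. As the vectors $(\rho K_j)(0,\cdot)$ are independent, some $l\times l$ matrix of coefficients of the $\rho K_j$ is invertible over $\mathbb R[[u]]$. Thus $r_j\in\mathfrak c$. If the order of approximation is high enough, the Artin–Rees lemma gives $r_j-\hat r_j\in(u)\mathfrak c$. By Nakayama's lemma, the $r_j$ generate $\mathfrak c$. Since $\rho$ acts coefficientwise in $t'$, (ii) follows. ∎

**Proposition 14.** *Let $\mathfrak a$ be an ideal and $F$ an element of $\mathcal N\{u,t\}$ such that*

$$F(u,t)-F(u,t')\in\mathfrak a(t)+\mathfrak a(t')\quad\text{in }\mathbb R[[u,t,t']]. \tag{5}$$

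*Then there are finitely many terms $\gamma_k$ on a neighborhood of $u=0$ such that, at each real zero $(u,t)$ of $\mathfrak a$ near the origin, $F(u,t)=\gamma_k(u)$ for some $k$.*

*Proof.* We use Noetherian induction on the ideal $\mathfrak a_0$ of $\mathcal N\{t\}$, the number of variables $u$ being arbitrary. If $\mathfrak a_0$ is the unit ideal, there are no zeros. Otherwise apply Lemma 13, and let $\rho'$ be the operator obtained by exchanging $t$ and $t'$. We omit the argument $u$.

a) *A decomposition of $F$.* Both $\rho$ and $\rho'$ preserve each of the ideals $\mathfrak a(t)$, $\mathfrak a(t')$ and $(r)$, by linearity or by Lemma 13(i). Using also Lemma 13(ii), we get

$$\rho'\rho\,\big(\mathfrak a(t)+\mathfrak a(t')\big)\subset\big(\mathfrak a(t)\cap(r)\big)+\big(\mathfrak a(t')\cap(r)\big). \tag{6}$$

In particular, (5) gives $(\rho F)(t)-(\rho F)(t')\in(r)$. Setting $t'=0$ shows that $F\in\mathbb R[[u]]+(r)+\mathfrak a(t)$. By nested approximation there are Nash germs $a(u)$ and $F_j(u,t)$ with

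$$F\equiv a+\sum_jr_jF_j\pmod{\mathfrak a}. \tag{7}$$

Then $\sum_jr_jF_j$ also satisfies (5). Applying (6) to it, we find formal series $A_j$, $A_j'$ such that

$$\sum_jr_jA_j\in\mathfrak a(t),\qquad \sum_jr_jA_j'\in\mathfrak a(t'),\qquad \sum_jr_j\big[(\rho F_j)(t)-(\rho F_j)(t')-A_j-A_j'\big]=0. \tag{8}$$

b) *Blowing up.* Fix an index $i$ and a point $\omega^0\in[-1,1]^l$ with $\omega_i^0=1$. Set $e:=r_i$, and introduce new parameters $\omega$ near $\omega^0$. In the ring of Nash germs in $(u,\omega,t)$ at $(0,\omega^0,0)$, define

$$\mathfrak b:=\{B;\ e^NB\in\mathfrak a+(r-e\omega)\text{ for some }N\},\qquad G:=\sum_j\omega_jF_j .$$

Saturation commutes with flat extensions. Therefore, for Nash germs as well as for formal series $B_j$,

$$\sum_jr_jB_j\in\mathfrak a(t)\quad\Longrightarrow\quad\sum_j\omega_jB_j\in\mathfrak b(t), \tag{9}$$

and likewise with $t'$. Apply this to the three relations in (8). Since $F_j-\rho F_j\in\mathfrak a(t)$, we obtain

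$$G(t)-G(t')\in\mathfrak b(t)+\mathfrak b(t').$$

By (9) and Lemma 13(iii), the components of $\sum_j\omega_j^0K_j(0,\cdot)$ belong to $\mathfrak b_0$, and not all of them belong to $\mathfrak a_0$. So $\mathfrak b_0\supsetneq\mathfrak a_0$, and the induction hypothesis applies to $(\mathfrak b,G)$. It provides finitely many terms $\eta(u,\omega)$ that account for all values of $G$ at zeros of $\mathfrak b$ near $(0,\omega^0,0)$.

c) *Conclusion.* Let $(u,t)$ be a zero of $\mathfrak a$ near the origin. If $r(u)=0$, then $F=a(u)$ by (7). Otherwise choose $i$ with $|r_i(u)|$ maximal, and set $\omega=r(u)/r_i(u)$. By compactness, finitely many of the neighborhoods in b), each shrunk to a compact one, contain all the points $(u,\omega,t)$ so obtained. As $e(u)\ne0$, such a point is a zero of the corresponding $\mathfrak b$. By (7),

$$F(u,t)=a(u)+e(u)\,\eta\big(u,\ r(u)/e(u)\big)$$

for one of finitely many choices of $e$ and $\eta$. This has the form (3), with the vector $(eu,r)$ in place of $r$. ∎

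## 5 Characterization of the solution maps

**Theorem 15.** *For a germ $\varphi:(\mathbb R^p,u^*)\to\mathbb R^q$, the following conditions are equivalent.*

*(i) $\varphi$ is a linear image of a strongly regular primal-dual solution of a problem (SOCP$_u$) with Nash data.*

*(ii) $\varphi$ is continuous and semialgebraic, and has smooth slopes at $u^*$.*

*(iii) There are an integer $J$, a positive definite matrix $H$, an affine map $c$ and a linear map $L$ such that $\varphi(u)=L\xi(u)$ near $u^*$, where $\xi(u)$ solves*

$$\operatorname*{Min}_\xi\ \tfrac12\,\xi\cdot H\xi+c(u)\cdot\xi;\qquad\xi\in Q_3^J. \tag{10}$$

*If these conditions hold at every point of a compact set, one problem (10) serves on the whole set. If $\varphi$ is positively homogeneous on $\mathbb R^p$ and they hold on the unit sphere, one problem (10) with linear $c$ serves on $\mathbb R^p$.*

*Proof.* a) Proposition 4 shows that (i) implies (ii). For problem (10), the perturbation $\delta$ in (1) changes the linear term and translates the cone. The solution and its multiplier are unique and Lipschitz in $\delta$. Hence (iii) implies (i).

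b) Assume (ii). We may take $u^*=0$ and, by Lemma 7(ii), $q=1$. Restrict to a compact neighborhood of $0$. For each piece $D$, let $\Gamma$ be the closure of $\{(u,\varphi(u),\theta(u));\ u\in D\}$.

The compact semialgebraic set $\Gamma$ is a finite union of Nash images of compact Nash manifolds. Indeed, it is a finite union of sets $\{P_1\ge0,\dots,P_k\ge0\}$ with polynomial $P_i$ [3, Thm 2.7.2]. Each is the projection of a compact algebraic set $\{P_i=w_i^2,\ i\le k\}$, to which resolution of singularities and induction on the dimension apply.

Write one of these Nash maps, in local coordinates $t$, as $(\pi(t),F(t),\Theta(t))$. By continuity, (2) gives

$$F(t)-F(t')=S(\Theta(t),\Theta(t'))\,(\pi(t)-\pi(t')).$$

Take Taylor series at a point where $\pi=0$. We obtain (5) for the ideal $\mathfrak a=(u-\pi(t))$, so Proposition 14 applies at that point.

By compactness of the manifolds, there are finitely many terms such that $\varphi(u)$ equals one of them for each $u$ near $0$. Proposition 12, with $O=\mathbb R^p$, shows that $\varphi$ is locally representable. Its quadratic form $q((u,1),\xi)$ gives (10).

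c) The statement on compact sets is Lemma 9(i). In the homogeneous case, $\varphi=F(\cdot,1)$ on the unit sphere, and so $\varphi(u)=F(u,\|u\|)$ is representable. ∎

**Corollary 16.** *The following germs are solution maps.*

*(i) Any continuous semialgebraic germ that agrees at each point with one of finitely many solution maps. In particular, this covers continuous piecewise polynomial maps with finitely many semialgebraic pieces.*

*(ii) The inverse of a solution map that is a bi-Lipschitz local homeomorphism of $\mathbb R^p$.*

*(iii) The optimal value of $\operatorname{Min}\{c(u)\cdot x;\ A(u)x=b(u),\ x\ge0\}$, when $A,b,c$ are Nash and primal and dual solutions exist and can be chosen bounded near $u^*$.*

*Proof.* For (i), refine the pieces in Definition 1. For (ii), use Lemma 2(iii).

For (iii), choose bounded semialgebraic solutions $\theta(u)=(x(u),y(u))$. Their cluster points are optimal pairs, so the value is continuous. Take as pieces the sets on which the support of $x(u)$ is constant. For $u,v$ in one piece, complementarity gives $(A(v)^\top y(v)-c(v))\cdot x(u)=0$, whence

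$$\operatorname{val}(u)-\operatorname{val}(v)=(c(u)-c(v))\cdot x(u)+y(v)\cdot(b(u)-b(v))-y(v)\cdot(A(u)-A(v))x(u).$$

Since the data have smooth slopes, so does the value. ∎

No uniqueness or nondegeneracy is required in (iii). For instance, the value of a matrix game of given size, as a function of the whole payoff matrix, is a linear functional of the solution of a single problem (10).

The induction in the next proof is that of Kurdyka and Paunescu [12]. The conclusion strengthens, for Nash coefficients, Bronshtein's theorem that the roots are Lipschitz [5].

**Proposition 17.** *Let $P_u$ be a monic polynomial of degree $d$, with coefficients Nash in $u$, whose roots $\lambda_1(u)\ge\dots\ge\lambda_d(u)$ are real for all $u$ near $0$. Then $\lambda$ is a solution map.*

*Proof.* We prove local representability by induction on $d$. Subtracting the mean of the roots, which is Nash, we may assume that $\sum_i\lambda_i=0$. If the Nash function $r:=\sum_i\lambda_i^2$ vanishes identically, there is nothing to prove.

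Otherwise apply Lemma 10 with $O=\mathbb R^p$ and $\mu=2$. For each triple, $r'=(r\circ\pi)/E^2$ is nonnegative near $0$ and has order less than $2$. So $r'(0)>0$.

The coefficient of $X^{d-j}$ in $P_{\pi(u)}(X)$ is $O(|E|^j)$. It is therefore divisible by $E^j$, because $E$ is a monomial times a unit. Thus $E^{-d}P_{\pi(u)}(EX)$ has Nash coefficients, and its roots are real by continuity. At $u=0$ they have sum $0$ and sum of squares $r'(0)>0$, so they are not all equal.

By the implicit function theorem, this polynomial splits into two monic factors of lower degree, with Nash coefficients, the roots of one being larger than those of the other. By induction its ordered roots are locally representable. On $\operatorname{int}O'$ they are the functions $(\lambda_i\circ\pi)/E$, and Lemma 10(iii) concludes. ∎

In particular, the square root of any nonnegative polynomial is a solution map. By homogeneity, the eigenvalue map of any homogeneous hyperbolic polynomial has the form $L\xi(u)$ on the whole space, with $\xi(u)$ given by (10). This contrasts with the representation of the associated cones as projections of feasible sets. The cone of $3\times3$ positive semidefinite matrices has no second-order cone lift [7], and hyperbolicity cones without any semidefinite lift are reported in [15].

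**Remark 18.** Condition (5) is a local form of membership in the *strict closure* of a ring, a notion due to Zariski and studied by Lipman [13]. For one-dimensional rings containing a field, Lipman identified it with the closure introduced by Arf [1], which is generated by the operation $ab/c$ of Lemma 8. Proposition 14 may be viewed as a real, several-variable counterpart of that theorem, and Proposition 12 supplies the gluing between pieces. Because the proofs use Noetherian induction and compactness, they give no bound on the number of cones in (10).
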